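# Sequential versus independent sampling: Constantly many rounds match every robust active learner of polynomial thresholds on a linear-size Gaussian pool

Claude

*Autonomous unpublished manuscript*

## Abstract

A pool-based active learner may inspect all unlabeled points, select them jointly, and change its plan after every label. High-dimensional theory mostly studies a far simpler procedure: a few rounds in which points are accepted independently according to a score. We show that little is lost by this restriction. Assume Gaussian covariates, noiseless labels given by a Boolean function of boundedly many polynomial thresholds of bounded degree, and a pool at most a constant times larger than the label budget $n$. For every $\delta>0$, every prior on targets and all large $n$, any pool-based learner can be simulated by constantly many rounds of independent sampling with at most $n$ labels, up to an expected $\delta n$ corrupted pool entries. The constants depend on neither $n$ nor the dimension. Hence, guarantees that survive a small adversarial corruption are also achieved by independent sampling, with no additional labels. For multi-index models with such pools, no robust active learner finds a direction correlated with the target at a budget where uniform sampling finds none. The simulation is not computationally efficient, and it inspects a constant factor more unlabeled points.

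**Keywords:** active learning, adaptivity, high dimensions, de Finetti theorem

## 1. Introduction

When each label requires a laboratory assay or an expert, one would like to spend a small budget on the most useful points of an unlabeled pool. In high dimensions it is unclear how to do so. Ţifrea, Clarysse and Yang (2022, 2023) prove that uncertainty sampling can be worse than uniform sampling, and they observe similar failures for $\epsilon$-greedy and coreset strategies. They ask which strategy could do better.

One obstacle is the size of the space of strategies. A learner can retrain after each label, enforce diversity, or plan ahead using the geometry of the pool. Every query then depends on the whole pool and on all earlier answers. Ţifrea et al. avoid this dependence by analyzing a two-stage substitute, and later sharp analyses make similar restrictions (Kolossov et al., 2024; Cui and Lu, 2026). A negative result in such a model leaves open whether a more elaborate learner would succeed. Since the gains at stake are often constant factors, a reduction that loses a constant factor in labels would not settle the matter.

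We give a reduction that loses no labels. It applies to Gaussian pools of size $O(n)$ and to targets such as halfspaces, intersections of boundedly many halfspaces, and polynomial thresholds of bounded degree. In this setting, a constant number of rounds of score-based independent sampling can reproduce a run of any pool-based learner on a slightly corrupted pool. Thus, whatever extra benefit comes from retraining after each label, diversity or lookahead can be destroyed by corrupting an arbitrarily small constant fraction of the data.

## 2. Theoretical analysis of pool-based learners in arbitrary dimension

**Prediction task and data distribution.** Covariates follow $\gamma=\mathcal N(0,I_d)$. Any known nonsingular covariance reduces to this case by a linear map. Labels are $y=f(x)\in\{-1,1\}$, where the target $f$ is drawn from an arbitrary prior $\nu$, independently of the covariates.

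Fix an integer $k\ge1$ and a function $\omega$ with $\omega(\tau)\to0$ as $\tau\to0$. We call $f$ **$(k,\omega)$-regular** if there is a vector-valued polynomial $F$ of degree at most $k$, with $\mathbb E_\gamma|F|^2\le1$, such that for all $\tau>0$

$$\gamma\{x:\ f(x')\ne f(x)\text{ for some }x'\text{ with }|F(x')-F(x)|\le\tau\}\le\omega(\tau).\tag{1}$$

A polynomial $G$ of degree at most $k$ with $\mathbb EG^2=1$ satisfies $\gamma(|G|\le\tau)\le Ck\tau^{1/k}$ (Carbery and Wright, 2001). Hence, every Boolean function of the signs of $k$ such polynomials is regular, with $\omega$ depending only on $k$.

**Collecting the training set from a pool.** A *pool learner* $\mathcal A$ sees $N$ unlabeled points, queries $n$ distinct ones in sequence, and returns an output. Its choices may depend arbitrarily on the pool, the earlier answers and its own coins.

**Collecting the training set by independent sampling.** An *$(R,L)$-sampler* works in at most $R$ rounds. In each round it uses its coins and its labeled data to choose a sample size and a distribution $\mu\le L\gamma$. It then receives i.i.d. points from $\mu$ with their true labels. Equivalently, it accepts each fresh Gaussian point independently with probability $L^{-1}\frac{d\mu}{d\gamma}(x)$ and forgets the rejected points. Uniform sampling is the case $R=L=1$.

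**Simulation.** A sampler *$\delta$-simulates* $\mathcal A$ if the following two conditions hold.

1. After its last round, it computes a pool $X$ and answers to the queries of $\mathcal A$ on $X$. It returns the resulting output of $\mathcal A$.
2. The pool $X$ can be coupled with a pool $X^*\sim\gamma^{\otimes N}$, independent of the target and of the coins of $\mathcal A$, so that
$$\mathbb E\big[\#\{i:X_i\ne X_i^*\}+\#\{\text{answers that disagree with }f\}\big]\le\delta n.$$

In other words, the sampler outputs exactly what $\mathcal A$ outputs on a slightly corrupted labeled pool.

**Main result.** The formal statement and the proof are in Appendix C.

**Theorem 1 (informal)** *For Gaussian covariates, regular targets, $N\le\kappa n$ and large $n$, every pool learner with budget $n$ is $\delta$-simulated by an $(R,L)$-sampler that uses at most $n$ labels. The constants $R$ and $L$ depend only on $k,\omega,\kappa,\delta$.*

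No relation between $n$ and $d$ is required. The theorem covers $n\ll d$, the proportional regime $n\asymp d$, and polynomial regimes such as $n\asymp d^2$.

We now explain the idea. Cut the run of $\mathcal A$ into blocks. Within a block, imagine answering its queries with independent guesses from the sampler's current posterior. The selected points are dependent, but their relative entropy per point is bounded. We prove a de Finetti theorem that turns such a block into an i.i.d. sample. It moves each point in a way to which the current posterior is insensitive.

The sampler draws real points from the resulting distribution, labels them, and runs this transport backwards. The guesses thereby become real labels of nearby points. They are mostly correct unless the block changes the directions to which the posterior is sensitive, and this happens in few blocks.

Finally, the entropy of the guesses accounts for almost all the information in the real labels. The constructed pool is therefore nearly independent of the target.

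## 3. Consequences for robust learners

Call $\mathcal A$ an *$\eta$-robust $(\epsilon_0,\zeta)$-learner* for a class $\mathcal C$ if the following holds for every $f\in\mathcal C$. With probability at least $1-\zeta$ over the clean pool and the coins, $\mathcal A$ has test error at most $\epsilon_0$ on every labeled pool that differs from the clean one in at most $\eta n$ entries. This is the nasty noise model of Bshouty et al. (2002), with an adversary who also sees the coins.

**Corollary 2** *Fix $k,\omega,\kappa$ and $\eta,\delta\in(0,1)$. There are $R,L,n_0$ with the following property. Let $\mathcal C$ be a class of $(k,\omega)$-regular targets with finite VC dimension, in any dimension $d$. Suppose it has an $\eta$-robust $(\epsilon_0,\zeta)$-learner with $n\ge n_0$ labels and pool size at most $\kappa n$. Then some $(R,L)$-sampler with at most $n$ clean labels has, for every $f\in\mathcal C$, error at most $\epsilon_0+\delta$ with probability at least $1-\zeta-\delta$.*

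Thus, label lower bounds that hold for $(R,L)$-samplers, for all fixed $R$ and $L$, transfer to robust pool learners with their leading constants.

The same method shows that robust active learning cannot shorten the cold start. Consider a *multi-index model* $f(x)=\Lambda(Wx)$. Here $\Lambda:\mathbb R^r\to\{-1,1\}$ is fixed and almost everywhere continuous, and $W\in\mathbb R^{r\times d}$ has orthonormal rows and an arbitrary prior. Let

$$\chi_n=\mathbb E\big\|\mathbb E[W^\top W\mid n\text{ uniformly sampled labeled points}]\big\|_{\rm op}.$$

This is the largest value of $\mathbb E|W\hat u|^2$ that a passive learner can achieve with a unit vector $\hat u$.

**Theorem 3** *Fix $\Lambda$, $\kappa$ and $\delta>0$. There is $c>0$ such that, if $\chi_n\le c$ and $N\le\kappa n$, every pool learner with budget $n$ is $\delta$-simulated by uniform sampling with $n$ labels.*

*In particular, fix $\eta,a>0$ and consider a sequence of such problems with $\chi_n\to0$. For any pool learners that output a unit vector $\hat u$, the probability that $|W\hat u|\ge a$ holds under all corruptions of $\eta n$ entries tends to zero.*

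For even links, $\chi_n$ can vanish up to a budget proportional to $d$ (Mondelli and Montanari, 2019). Theorem 3 says that robust selection from a linear-size pool cannot lower this weak-recovery threshold.

## 4. Conclusions

For regular targets and linear-size Gaussian pools, a bounded sequence of score functions is enough to match any robust active learner. The search for label-efficient strategies in this setting can therefore focus on the choice of scores.

The result concerns labels only. Our sampler evaluates posteriors and optimal couplings, its constants are very large, and we do not show that it is itself robust. We also require the covariate distribution to be independent of the target, which excludes mixtures whose clusters reveal the target direction. It remains open whether the corruption can be removed and whether polynomially large pools can be allowed.

## Appendix A. Related work

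**Prior analyses in high dimensions.** Ţifrea et al. (2022, 2023) analyze oracle and two-stage uncertainty sampling. Kolossov et al. (2024) study independent selection with a surrogate score, and Cui and Lu (2026) give sharp asymptotics for two-stage selection and retraining. Cui et al. (2026) optimize margin-based schedules on a stream. Each of these works fixes a family of strategies. Cui et al. (2019) bound all pool strategies for the perceptron using the non-rigorous replica method.

**Reductions between querying models.** The closest work is by Sabato and Hess (2016). They emulate any pool algorithm exactly on a stream, with the same number of labels. Their emulation remains fully sequential and inspects exponentially many unlabeled points, which they show is unavoidable in general. We assume Gaussian data and regular targets, and we allow a small corruption. In return, we need only constantly many rounds and linearly many unlabeled points.

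Chaudhuri et al. (2015) show that two stages are asymptotically near-optimal for maximum likelihood estimation in fixed dimension. For halfspaces, Balcan and Long (2013) obtain near-optimal rates from $O(\log(1/\epsilon_0))$ rounds of sampling in bands. Neither result preserves the budget of an arbitrary learner in high dimensions. Passive learning of polynomial thresholds under nasty noise is studied by Diakonikolas et al. (2018).

**Related techniques.** Approximating a Gibbs measure of low gradient complexity by product measures or their mixtures is an idea of Chatterjee and Dembo (2016), Eldan (2018) and Austin (2019). Lemma C.1 is in that spirit, but starts from an arbitrary exchangeable law with bounded relative entropy per point. Its first step is an entropy-regularized transport problem, similar to that of Jordan et al. (1998). Our pilot rounds use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

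## Appendix B. Pseudocode for the sampler

All conditional laws below refer to the virtual experiment defined in Appendix C.4.

> **Algorithm 1:** Simulation by independent sampling
>
> **Input:** Pool learner $\mathcal A$, prior $\nu$, number of blocks $J$, block size $b$, pilot size $\ell$
>
> **for** $j=1,\dots,J$ **do**
> 1. Label a uniformly random number, in $\{0,\dots,\ell-1\}$, of points from $\gamma$.
> 2. Draw an index $S_j$ from its conditional law given the history.
> 3. Label $b$ i.i.d. points from $\bar\mu_{S_j}$, obtaining $\tilde D_j$.
> 4. Draw a block $D_j$ of queries and answers for $\mathcal A$, given the history.
>
> Draw the pool $X$ and the answer sequence $Y$, given the history.
>
> **return** the output of $\mathcal A$ on $X$ with answers $Y$.

## Appendix C. Theorem 1 formal

We first collect standard facts and state the formal theorem and three lemmas. We then prove the results of the main text. The lemmas are proved in Appendix D.

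### C.1 Standard inequalities

Logarithms are natural. We write $h$ for binary entropy, $H$ for entropy, $I$ for mutual information, KL for relative entropy and TV for total variation. Let $P_t$ be the Ornstein–Uhlenbeck semigroup and $\mathcal I(g)=\int|\nabla g|^2/g\,d\gamma$. See Bakry et al. (2014) for the first two facts.

**(F1)** For a probability density $g$ with $\mathcal I(g)<\infty$,
$$\mathrm{KL}(g\gamma\|\gamma)\le t\,\mathcal I(g)+\tfrac12\mathcal I(P_tg).$$
This combines de Bruijn's identity, the monotonicity of $\mathcal I(P_tg)$ and the log-Sobolev inequality.

**(F2)** A Hilbert-valued polynomial $G$ of degree at most $m$ satisfies $\|G\|_{L^q(\gamma)}\le(q-1)^{m/2}\|G\|_{L^2(\gamma)}$ for $q\ge2$.

**(F3)** Any law $P$ on $(\mathbb R^d)^N$ has a coupling with $\gamma^{\otimes N}$ whose expected Hamming distance is at most $\sqrt{N\,\mathrm{KL}(P\|\gamma^{\otimes N})/2}$ (Marton, 1996). It also has one whose expected squared Euclidean distance is at most $2\,\mathrm{KL}(P\|\gamma^{\otimes N})$ (Talagrand, 1996).

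**(F4)** For bounded $g$, $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$.

### C.2 Formal statement of Theorem 1

A prior is the law of a standard Borel parameter $\theta$, on which $f$ and $F$ depend measurably.

**Theorem 4** *Fix $k$, $\omega$, $\kappa\ge1$ and $\delta\in(0,1)$. There are $R,L,n_0$ such that the following holds for all $d\ge1$, $n\ge n_0$ and $n\le N\le\kappa n$. For every prior on $(k,\omega)$-regular targets and every pool learner $\mathcal A$ with budget $n$ and pool size $N$, some $(R,L)$-sampler with at most $n$ labels $\delta$-simulates $\mathcal A$.*

The sampler draws the coins of $\mathcal A$ first. We condition on them and treat $\mathcal A$ as deterministic.

### C.3 Lemma statements

Let $\mathcal Z=\mathbb R^d\times\{-1,1\}$ and $\lambda=\gamma\otimes\mathrm{Unif}\{-1,1\}$. Fix $\beta\ge1$ and $\varepsilon\in(0,1)$. Let $\Phi$ be a Hilbert-valued polynomial of degree at most $k$ with $\mathbb E_\gamma\|\Phi\|^2\le1$. Define a metric on $\mathcal Z$ by $\rho(z,z')=1$ if $y\ne y'$, and otherwise

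$$\rho(z,z')=\min\Big\{1,\ \big(\|\Phi(x)-\Phi(x')\|^2+(\varepsilon/\beta)^2|x-x'|^2\big)^{1/2}\Big\}.\tag{2}$$

For laws on $\mathcal Z^b$, let $\mathsf W$ be the optimal transport distance with cost $\frac1b\sum_i\rho(z_i,z_i')$. It is convex, and $\mathsf W(\pi^{\otimes b},\pi'^{\otimes b})\le\mathsf W(\pi,\pi')\le\mathrm{TV}(\pi,\pi')$.

The first lemma approximates a whole exchangeable block by a mixture of i.i.d. samples.

**Lemma C.1 (Dimension-free de Finetti theorem)** *There are $M$ and $b_0$, depending only on $k,\beta,\varepsilon$, with the following property. If $b\ge b_0$ and $Z\in\mathcal Z^b$ has an exchangeable law $P$, there is a variable $S\in\{1,\dots,M\}$, jointly distributed with $Z$, such that*
$$\mathbb E\,\mathsf W(P_S,\pi_S^{\otimes b})\le\frac{2\,\mathrm{KL}(P\|\lambda^{\otimes b})}{\beta b}+10\varepsilon.$$
*Here $P_s$ is the law of $Z$ given $S=s$, and $\pi_s$ is the average of its $b$ marginals.*

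The second lemma controls perturbations that are chosen after seeing labels. By Taylor's formula,
$$F(x+u)-F(x)=A(x)\psi(u),\qquad A=(D^aF/a!)_{a=1}^k,\quad\psi(u)=(u^{\otimes a})_{a=1}^k.$$
Put $\Xi=A^\top A$. This is a matrix-valued polynomial of degree at most $2k$ that depends on $\theta$. Write $\|\Xi\|_2^2=\int\|\Xi(x)\|_{\rm HS}^2\,d\gamma$. The Hermite expansion gives $\mathbb E_\gamma\|A\|_{\rm HS}^2\le\sum_a\binom ka\le2^k$. By (F2),

$$\|\Xi\|_2^2\le\mathbb E_\gamma\|A\|_{\rm HS}^4\le36^k.\tag{3}$$

**Lemma C.2 (Perturbations chosen after labeling)** *Let $\theta\sim\nu$, and let $\tilde D$ consist of $b$ independent points $\tilde x_i\sim\mu\le L\gamma$, drawn independently of $\theta$, with their labels. Assume $\log L\ge2$ and fix $i$. Let $u$ be conditionally independent of $\theta$ given $\tilde D$. For $\varrho\ge1$, let $G$ be the event that*
$$|u|\le\varrho\quad\text{and}\quad\int|F_{\theta'}(\tilde x_i+u)-F_{\theta'}(\tilde x_i)|^2\,\nu(d\theta')\le\varepsilon.$$
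*With $\sigma^2=\mathbb E\|\mathbb E[\Xi\mid\tilde D]-\mathbb E\Xi\|_2^2$, we have*
$$\mathbb E\big[|F(\tilde x_i+u)-F(\tilde x_i)|^2\,\mathbf 1_G\big]\le2\varepsilon+2ek\varrho^{2k}(\log L)^k\sigma.$$

The third lemma turns a constructed run into a corrupted run on an independent pool.

**Lemma C.3 (Decoupling the pool)** *Given $\omega,\kappa,\delta$, there are $\alpha,\tau>0$ with the following property. Let $\theta$ be a random regular target and $X\sim\gamma^{\otimes N}$, with $N\le\kappa n$. Let $Y=(y_t)_{t\le n}$ be answers to the queries $x_1,\dots,x_n$ of $\mathcal A$ on $X$. These variables may be dependent. Suppose that:*

1. *$I(\theta;X,Y)\le H(Y\mid X)+\alpha n$.*
2. *For all but an expected $\alpha n$ indices $t$, there is a point $\tilde x_t$ with $y_t=f(\tilde x_t)$ and $|F(x_t)-F(\tilde x_t)|\le\tau$.*

*Then $(X,Y)$ satisfies condition 2 in the definition of $\delta$-simulation.*

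### C.4 Proof of Theorem 4

**Constants.** Take $\alpha,\tau$ from Lemma C.3, and choose $\varepsilon$ with $27\sqrt\varepsilon+3\varepsilon/\tau^2\le\alpha/2$. For an integer $J$, set
$$K=\log(4e\kappa J),\qquad L=1+e^{(K+2)/\varepsilon},\qquad\beta=\log(2L)/\varepsilon.$$
Both $\beta$ and $\log L$ grow only logarithmically in $J$. We can therefore fix $J$ with

$$2ek(\beta/\varepsilon)^{2k}(\log L)^k\,6^k/\sqrt J\le\varepsilon.\tag{4}$$

Take $M,b_0$ from Lemma C.1. Put $\ell=\lceil M^2L^4/\varepsilon^4\rceil$, $b=\lfloor n/J\rfloor-\ell$ and $R=2J$. Choose $n_0$ so that $n\ge n_0$ implies
$$b\ge\max\{n/(2J),\ b_0,\ 4M/\varepsilon^2\},\qquad J(\ell+1)\le\alpha n/2.$$

**The virtual experiment.** We define a joint law by drawing the pool first and the target last. Some of the labeled points generated along the way are called *real*. The *posterior* is $\nu$ conditioned on agreeing with all real points so far.

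Draw $X\sim\gamma^{\otimes N}$. For $j=1,\dots,J$, perform the following steps.

1. Draw a number uniformly from $\{0,\dots,\ell-1\}$, and that many points from $\gamma$. Label them using one fresh draw from the posterior. These pilot points are real. Let $\nu_j$ be the updated posterior and $p_j(x)=\nu_j(f(x)=1)$.
2. Run $\mathcal A$ on $X$ for $b$ more queries. Answer each query $x$ by $+1$ with probability $p_j(x)$, using a fresh coin. Let $D_j$ list these $b$ points and answers in uniformly random order.
3. Draw an index $S_j$ and a real block $\tilde D_j$, as described below.

Answer the remaining $n-Jb\le J(\ell+1)$ queries by $+1$. Let $Y$ be the full answer sequence. Finally, draw $\theta$ from the last posterior.

The *history* consists of the pilots and the triples $(D_j,S_j,\tilde D_j)$. It includes neither the full pool nor the order of the queries within a block. Let $\mathcal G_j$ be the history after step 1 of block $j$, and $\mathcal H_j$ the history after step 3.

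To define step 3, condition on $\mathcal G_j$. Let $\rho_j$ be the metric (2) for
$$\Phi(x)=(\theta'\mapsto F_{\theta'}(x))\in L^2(\nu_j).$$
Let $P$ be the conditional law of $D_j$, which is exchangeable. Draw $S_j$ given $D_j$ as in Lemma C.1. Let $\mu_s$ be the covariate marginal of $\pi_s$, and define
$$\bar\mu_s=\min\{\mu_s,(L-1)\gamma\}+c_s\gamma,$$
where $c_s\in[0,1]$ makes the total mass one. Then $\bar\mu_s\le L\gamma$.

Let $\tilde P_s$ be the law of $b$ i.i.d. points from $\bar\mu_s$, labeled by one independent draw from $\nu_j$. Draw $\tilde D_j$ given $(D_j,S_j)$ from an optimal coupling of $P_{S_j}$ and $\tilde P_{S_j}$.

These choices can be made measurably. The proof of Lemma C.1 leaves a slack of $2\varepsilon$, so a kernel for $S$ that works for $(P,\rho)$ also works nearby. By separability, countably many kernels suffice. Optimal couplings admit measurable selections.

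**The sampler realizes this law.** In Algorithm 1, the target is drawn first, and it affects the history only through real labels. Its conditional law given the history is therefore the posterior defined above. In particular, given $(\mathcal G_j,S_j)$, the block $\tilde D_j$ has law $\tilde P_{S_j}$. The pilots also have the correct conditional law.

By induction, the history has the same law in Algorithm 1 as in the virtual experiment. In both, $\theta$ and $(X,Y)$ are conditionally independent given the final history, with the same conditional laws. Hence the two joint laws agree.

Algorithm 1 is an $(R,L)$-sampler and uses at most $J(b+\ell)\le n$ labels. It remains to check the hypotheses of Lemma C.3.

**The blocks have bounded relative entropy.** Let $K_j=\mathrm{KL}(\mathrm{law}(D_j\mid\mathcal G_j)\|\lambda^{\otimes b})/b$. We claim that

$$\frac1J\sum_j\mathbb EK_j\le K.\tag{5}$$

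Compare the history with a reference process in which each $D_j$ is drawn afresh from $\lambda^{\otimes b}$ and all other transition kernels are unchanged.

Fix the pool indices and the answers listed in $D_1,\dots,D_J$. For them to occur, $X$ must satisfy a deterministic condition, the answer coins must take given values, and the shuffles must take given values. The shuffles do so with probability $(b!)^{-J}$. Bound the first two factors by one. The listed covariates are then i.i.d. Gaussian.

Summing over the at most $N^{Jb}$ lists of indices, the law of the history is at most $(2N)^{Jb}(b!)^{-J}$ times the reference law. This factor is at most $(2eN/b)^{Jb}\le e^{KJb}$. The chain rule gives (5).

**Real and virtual blocks are close.** Condition on $\mathcal G_j$ and write $S=S_j$. For a law $\mu$ on $\mathbb R^d$, let $\mu^\circ$ be the law of $(x,y)$ with $x\sim\mu$ and $\mathbb P(y=1\mid x)=p_j(x)$. We compare consecutive laws in the chain
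$$P_S,\qquad\pi_S^{\otimes b},\qquad(\mu_S^\circ)^{\otimes b},\qquad(\bar\mu_S^\circ)^{\otimes b},\qquad\tilde P_S.$$
We use twice that, for any random variables $\Delta_1,\dots,\Delta_M$ and any random index $S$,

$$\mathbb E\Delta_S\le\Big(\sum_s\mathbb E\Delta_s^2\Big)^{1/2}.\tag{6}$$

(a) Lemma C.1 gives $\mathbb E\,\mathsf W(P_S,\pi_S^{\otimes b})\le2K_j/\beta+10\varepsilon$.

(b) Choose an indicator $\varphi_s$ with $\pi_s(\varphi_s)-\mu_s^\circ(\varphi_s)=\mathrm{TV}(\pi_s,\mu_s^\circ)$. Let $\Delta_s$ be the average, over the block, of $\varphi_s(x_t,y_t)$ minus its mean over the coin for $y_t$. This is an average of $b$ martingale differences bounded by one. By (6),
$$\mathbb E\,\mathrm{TV}(\pi_S,\mu_S^\circ)=\mathbb E\Delta_S\le\sqrt{M/b}\le\varepsilon/2.$$

(c) Superadditivity and convexity of relative entropy give
$$\mathbb E\,\mathrm{KL}(\mu_S\|\gamma)\le K_j+(\log M)/b\le K_j+1.$$
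The $\mu$-mass of the set where $d\mu/d\gamma>L-1$ is at most $(\mathrm{KL}(\mu\|\gamma)+1)/\log(L-1)$. Therefore

$$\mathbb E\,\mathrm{TV}(\mu_S,\bar\mu_S)\le\varepsilon\,\frac{K_j+2}{K+2}.\tag{7}$$

(d) The law $\tilde P_s$ is exchangeable and has density at most $(2L)^b$ with respect to $\lambda^{\otimes b}$. Lemma C.1 applied to it gives an index $S'$ and average marginals $\pi'_{S'}$, with error at most $12\varepsilon$.

Let $C_j$ be the covariance operator of $f$ in $L^2(\gamma)$ under $\nu_j$. For any indicator $\varphi$, its empirical mean under $\tilde P_s$ has expectation $\bar\mu_s^\circ(\varphi)$ and variance at most $1/b+L^2\|C_j\|_{\rm HS}$. Indeed, the variance given the target is at most $1/b$, and the conditional mean is a constant plus $\int gf\,d\gamma$ with $|g|\le L$. Applying (6) as in (b) bounds $\mathbb E\,\mathrm{TV}(\pi'_{S'},\bar\mu_s^\circ)$. By convexity,
$$\mathsf W\big(\tilde P_s,(\bar\mu_s^\circ)^{\otimes b}\big)\le12\varepsilon+\varepsilon/2+L\sqrt{M\|C_j\|_{\rm HS}}.$$

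The pilot controls the last term. Revealing $f(x')$ changes the posterior mean of $f(x)$ by a martingale increment with second moment
$$\mathrm{Cov}(f(x),f(x'))^2/\mathrm{Var}f(x')\ge\mathrm{Cov}(f(x),f(x'))^2.$$
The posterior mean has $L^2(\gamma)$ norm at most one. Averaging over the pilot length gives $\mathbb E\|C_j\|_{\rm HS}^2\le1/\ell$. Hence the last term has expectation at most $L\sqrt M\ell^{-1/4}\le\varepsilon$.

Write $z_{j,i}=(x_{j,i},y_{j,i})$ and $\tilde z_{j,i}=(\tilde x_{j,i},\tilde y_{j,i})$ for the entries of $D_j$ and $\tilde D_j$. Adding (a)–(d), and using (5) and $K/\beta\le\varepsilon$, we obtain

$$\frac1{Jb}\sum_{j,i}\mathbb E\,\rho_j(z_{j,i},\tilde z_{j,i})\le27\varepsilon.\tag{8}$$

**The true polynomial barely moves.** Let $G_{j,i}$ be the event $\rho_j(z_{j,i},\tilde z_{j,i})\le\sqrt\varepsilon$. By (8), it fails for an expected $27\sqrt\varepsilon\,n$ pairs at most. On $G_{j,i}$ we have $y_{j,i}=\tilde y_{j,i}=f(\tilde x_{j,i})$.

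Apply Lemma C.2 conditionally on $(\mathcal G_j,S_j)$, with prior $\nu_j$, $u=x_{j,i}-\tilde x_{j,i}$ and $\varrho=\beta/\varepsilon$. Its event $G$ contains $G_{j,i}$. Put
$$\sigma_j^2=\mathbb E\big\|\mathbb E[\Xi\mid\mathcal H_j]-\mathbb E[\Xi\mid\mathcal G_j]\big\|_2^2.$$
These are disjoint increments of one martingale, so (3) gives $\sum_j\sigma_j^2\le36^k$. The average of the $\sigma_j$ is thus at most $6^k/\sqrt J$. With (4),
$$\frac1{Jb}\sum_{j,i}\mathbb E\big[|F(x_{j,i})-F(\tilde x_{j,i})|^2\,\mathbf 1_{G_{j,i}}\big]\le3\varepsilon.$$
By Markov's inequality, the expected number of exceptions in hypothesis 2 of Lemma C.3 is at most
$$27\sqrt\varepsilon\,n+3\varepsilon n/\tau^2+J(\ell+1)\le\alpha n.$$

**The information balances.** In Algorithm 1, only real labels carry information about $\theta$. Data processing, the chain rule, (7) and (5) give
$$I(\theta;X,Y)\le J\ell+b\sum_j\mathbb E\!\int h(p_j)\,d\bar\mu_{S_j}\le J\ell+\varepsilon n+\sum_{j,i}\mathbb E\,h(p_j(x_{j,i})).$$
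In the virtual experiment, an answer to a query $x$ in block $j$ has entropy $h(p_j(x))$ given $X$, the earlier answers and $\mathcal G_j$. Since conditioning reduces entropy, the last sum is at most $H(Y\mid X)$. Moreover, $J\ell+\varepsilon n\le\alpha n$. This proves hypothesis 1, and Lemma C.3 finishes the proof. ∎

### C.5 Proof of Corollary 2

Apply Theorem 4 with $\eta\delta/3$ in place of $\delta$. Since $\mathcal C$ has finite VC dimension, it has a finite subset $\mathcal C_0$ that approximates every member up to disagreement probability $\delta/(3Ln)$.

For any prior on $\mathcal C_0$, the simulation corrupts more than $\eta n$ entries with probability at most $\delta/3$. The sampler therefore has error at most $\epsilon_0$ with probability at least $1-\zeta-\delta/3$.

Mixtures of $(R,L)$-samplers are $(R,L)$-samplers, so their vectors of success probabilities form a convex subset of $[0,1]^{\mathcal C_0}$. By the minimax theorem, one sampler succeeds with probability at least $1-\zeta-2\delta/3$ on every member of $\mathcal C_0$.

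Run this sampler on $f\in\mathcal C$ and on its nearest member of $\mathcal C_0$, with the same randomness. The runs differ with probability at most $nL\cdot\delta/(3Ln)=\delta/3$. The errors of any classifier on the two targets differ by at most $\delta$. ∎

### C.6 Proof of Theorem 3

The targets are regular with $F(x)=Wx/\sqrt r$ and a modulus $\omega$ that depends only on $\Lambda$. Take $\alpha,\tau$ from Lemma C.3. The number $p=\gamma(f=1)$ does not depend on $W$.

Run $\mathcal A$ on $X\sim\gamma^{\otimes N}$, with i.i.d. answers $Y$ that equal $+1$ with probability $p$. Let $D$ list its $n$ queries and answers in random order. Let $\tilde D$ be a uniformly sampled real data set of size $n$. The label vectors of $D$ and $\tilde D$ have the same law, so we couple them to be equal.

Given the labels, the covariates of $D$ have density at most $N^n/n!\le(e\kappa)^n$ with respect to $\gamma^{\otimes n}$. This follows from the counting argument for (5), keeping the probabilities of the answers. The covariates of $\tilde D$ are marginally Gaussian, so their expected relative entropy given the labels is at most $n\log2$. Applying Talagrand's inequality (F3) to both gives a coupling with
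$$\frac1n\sum_i\mathbb E|x_i-\tilde x_i|^2\le8\log(e\kappa).$$

The passive learner observes $\tilde D$, draws $D$ from this coupling, and draws $(X,Y)$ given $D$. Inequality (11) below and $\chi_{n-1}\le\chi_n$ give, for every $\varrho>0$,
$$\mathbb E\big[|W(x_i-\tilde x_i)|^2\,\mathbf 1\{|x_i-\tilde x_i|\le\varrho\}\big]\le2\varrho^2\chi_n.$$
The expected fraction of exceptions in hypothesis 2 is therefore at most
$$8\log(e\kappa)/\varrho^2+2\varrho^2\chi_n/\tau^2.$$
This is at most $\alpha$ if we choose first $\varrho$ large and then $c$ small. Hypothesis 1 holds because
$$I(W;X,Y)\le I(W;\tilde D)\le nh(p)=H(Y\mid X).$$
Lemma C.3 proves the first claim.

The output of the passive learner satisfies $\mathbb E|W\hat u|^2\le\chi_n$. Hence, the probability in the second claim is at most $\delta/\eta+\chi_n/a^2$ once $\chi_n\le c$. Since $\delta$ is arbitrary, it tends to zero. ∎

## Appendix D. Proofs of Lemmas

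### D.1 Proof of Lemma C.1

The proof has three parts. We replace $P$ by a nearby Gibbs law. We then show that the dependence of one point on the others passes through a channel of bounded complexity. Finally, we construct the i.i.d. sample.

**Part 1: A Gibbs approximation.** Let $\mathcal L$ be the convex set of symmetric functions on $\mathcal Z^b$ with $|\Psi(Z)-\Psi(Z')|\le\sum_i\rho(z_i,z_i')$. Maximize
$$\beta\,\mathbb E_P\Psi-\log\mathbb E_{\lambda^{\otimes b}}e^{\beta\Psi}$$
over $\mathcal L$. We may normalize $\Psi$ to vanish at a fixed point. The functions are then bounded by $b$ and equicontinuous, so a maximizer $\Psi$ exists by the Arzelà–Ascoli theorem and bounded convergence.

Let $Q\propto e^{\beta\Psi}\lambda^{\otimes b}$. Differentiating along segments in $\mathcal L$ shows that $\Psi$ maximizes $\mathbb E_P\Psi'-\mathbb E_Q\Psi'$ over $\Psi'\in\mathcal L$. Both laws are exchangeable, so this maximum equals $b\,\mathsf W(P,Q)$ by Kantorovich duality. The value of the objective is therefore $\beta b\,\mathsf W(P,Q)+\mathrm{KL}(Q\|\lambda^{\otimes b})$. By (F4),

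$$\mathsf W(P,Q)\le\mathrm{KL}(P\|\lambda^{\otimes b})/(\beta b).\tag{9}$$

**Part 2: Compressing one point.** Under $Q$, let $z=(x,y)$ be one point and $U$ the remaining points. The conditional density $q(z\mid U)$ and the marginal density $q(z)$, both with respect to $\lambda$, lie in $[e^{-\beta},e^\beta]$. Since $\Psi\in\mathcal L$, the score $s=\nabla_x\log q(z\mid U)$ exists almost everywhere and satisfies
$$|s\cdot u|^2\le\beta^2\|D\Phi(x)u\|^2+\varepsilon^2|u|^2\qquad\text{for all }u.$$

Given $z$, draw $U_1,\dots,U_m$ independently from the law of $U$ given $z$. Let $s_1,\dots,s_m$ be their scores, and put $V=(y,U_1,\dots,U_m)$. By Bayes' rule,
$$q(z\mid U_1,\dots,U_m)\propto q(z)\prod_i\frac{q(z\mid U_i)}{q(z)}.$$
Thus the density $g_V$ of $x$ given $V$, with respect to $\gamma$, has score
$$v=\bar s+\sum_{i=1}^m(s_i-\bar s),\qquad\bar s=\nabla_x\log q(z)=\mathbb E[s_1\mid z].$$
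Given $z$, the summands are centered and independent. For any orthogonal projection $\Pi$ that is conditionally independent of the $U_i$ given $z$, it follows that

$$\mathbb E|\Pi v|^2\le m\,\mathbb E|\Pi s_1|^2\le m\big(\beta^2\,\mathbb E\|D\Phi(x)\Pi\|_{\rm op}^2+\varepsilon^2\big).\tag{10}$$

Let $x_t$ be obtained from $x$ by running an independent Ornstein–Uhlenbeck process for time $t$, and put $\xi=(x-e^{-t}x_t)/\sqrt{1-e^{-2t}}$. The score $v_t=\nabla\log P_tg_V(x_t)$ has two representations:
$$v_t=e^{-t}\,\mathbb E[v\mid x_t,V]=(e^{2t}-1)^{-1/2}\,\mathbb E[\xi\mid x_t,V].$$
The first follows by differentiating Mehler's formula, and the second by Gaussian integration by parts.

The law of $(x,x_t)$ is at most $e^\beta$ times its stationary law. Under the stationary law, $\xi$ is standard Gaussian and independent of $x_t$, and the Hermite expansion gives
$$\mathbb E\|D\Phi(x)\|_{\rm HS}^2\le k,\qquad\mathbb E\|D\Phi(x)-D\Phi(x_t)\|_{\rm HS}^2\le2tk^2.$$

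Let $\Pi$ project onto the orthogonal complement of the top $r$ right singular vectors of $D\Phi(x_t)$, with $\Pi=0$ if $d\le r$. The second representation gives
$$\mathbb E|(I_d-\Pi)v_t|^2\le e^\beta r/(2t).$$
Moreover,
$$\|D\Phi(x)\Pi\|_{\rm op}^2\le\tfrac2r\|D\Phi(x_t)\|_{\rm HS}^2+2\|D\Phi(x)-D\Phi(x_t)\|_{\rm HS}^2.$$
The first representation and (10) therefore give
$$\mathbb E|\Pi v_t|^2\le m\big(\beta^2e^\beta(2k/r+4tk^2)+\varepsilon^2\big).$$
Using (10) with the identity also gives $\mathbb E|v|^2\le m(\beta^2e^\beta k+1)$.

Now $I(z;U_1,\dots,U_m)\le\log2+\mathbb E\,\mathrm{KL}(g_V\gamma\|\gamma)$. By (F1),
$$\frac{I(z;U_1,\dots,U_m)}m\le\frac{\log2+e^\beta r/(4t)}m+t(\beta^2e^\beta k+1)+\beta^2e^\beta\Big(\frac kr+2tk^2\Big)+\frac{\varepsilon^2}2.$$
Choose $r$ large, $t$ small, and then $m$ large, so that the right side is at most $\varepsilon^2$. These choices depend only on $k,\beta,\varepsilon$.

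By the chain rule, there is $i<m$ such that $T=(U_1,\dots,U_i)$ satisfies $I(z;U\mid T)\le\varepsilon^2$, where $U$ and $T$ are conditionally independent given $z$. Let $\mathcal K$ be the Markov kernel that draws $T$ given $z$, and then a new point from the law of $z$ given $T$. Its density with respect to $\lambda$ is at most $C=e^{\beta+4\beta m}$.

Write $q_U$ for the law of $z$ given $U$. Then
$$q_U=\mathbb E[\mathrm{law}(z\mid U,T)\mid U],\qquad q_U\mathcal K=\mathbb E[\mathrm{law}(z\mid T)\mid U].$$
Convexity and Pinsker's inequality give $\mathbb E\,\mathrm{TV}(q_U,q_U\mathcal K)\le\varepsilon$.

**Part 3: Constructing the i.i.d. sample.** Let $q_i$ be the law of $z_{i+1}$ given $z_1,\dots,z_i$ under $Q$. It is a conditional average of the law of $z_{i+1}$ given all other points. Hence $\mathbb E\,\mathrm{TV}(q_i,q_i\mathcal K)\le\varepsilon$, and so $\mathbb E\,\mathrm{TV}(q_i,q_i\mathcal K^2)\le2\varepsilon$.

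Put $a=\lceil C^2/\varepsilon^2\rceil$ and $b_0=2a/\varepsilon$. Let $\hat q$ and $\hat q'$ be the empirical measures of the first and the last $a$ points. For fixed $z'$, the differences
$$\mathcal K(z_l,z')-\mathcal K(z_{b+1-l},z'),\qquad l\le a,$$
are bounded by $C$. They are orthogonal in $L^2(Q)$, because swapping one pair preserves $Q$ and flips one sign. Integrating over $z'\sim\lambda$ gives
$$\mathbb E\,\mathrm{TV}(\hat q\mathcal K,\hat q'\mathcal K)\le C/(2\sqrt a)\le\varepsilon/2.$$
For $a\le i\le b-a$, exchangeability gives $q_i=\mathbb E[\hat q'\mid z_1,\dots,z_i]$. Therefore $\mathbb E\,\mathrm{TV}(q_i\mathcal K^2,\hat q\mathcal K^2)\le\varepsilon/2$.

The density of $\hat q\mathcal K$ has $L^2(\lambda)$ norm at most $C$, and $\mathcal K$ has Hilbert–Schmidt norm at most $C$. For every $D$, the density of $\hat q\mathcal K^2$ thus lies within $C^2/\sqrt D$ of a fixed ball of dimension at most $D$ and radius $C^2$. Its possible values can consequently be split into $M=M(C,\varepsilon)$ sets of $L^2$ diameter at most $\varepsilon$.

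Let $S$ be the index of the set that contains $\hat q\mathcal K^2$, and choose a probability measure $w_s$ from each set. Then $S$ is a function of $z_1,\dots,z_a$, and
$$\mathbb E\,\mathrm{TV}(q_i,w_S)\le3\varepsilon\qquad(a\le i\le b-a).$$

Given $S$, draw $a$ independent points from $w_S$. For each $i\ge a$, couple $z_{i+1}$ maximally with a draw from $w_S$, conditionally on the past. The new sample is i.i.d. given $S$. It differs from the $Q$-sample in an expected fraction at most $3\varepsilon+2a/b\le4\varepsilon$ of the positions.

Gluing this coupling to an optimal coupling of $P$ and $Q$ defines the joint law of $(Z,S)$, and
$$\mathbb E\,\mathsf W(P_S,w_S^{\otimes b})\le\mathsf W(P,Q)+4\varepsilon.$$
Looking at a uniformly random position shows that $\mathsf W(\pi_S,w_S)\le\mathsf W(P_S,w_S^{\otimes b})$. Replacing $w_S$ by $\pi_S$ thus at most doubles the bound. With (9), this proves the lemma with $8\varepsilon$ in place of $10\varepsilon$. ∎

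### D.2 Proof of Lemma C.2

Let $\tilde D^-$ be the sample without its $i$-th pair, and let $\nu^-$ be the posterior given $\tilde D^-$. The full posterior is $\nu^-$ conditioned on $f(\tilde x_i)=\tilde y_i$. It is therefore at most $\nu^-/p^-$, where $p^-$ is the $\nu^-$-probability of the observed label. There are two labels, so $\mathbb E[1/p^-\mid\tilde D^-,\tilde x_i]\le2$.

Consequently, let $g\ge0$ be a function of $(\theta,\tilde D,u)$, and let $B\ge0$ be a function of $(\tilde D^-,\tilde x_i)$. Then

$$\int g(\theta',\tilde D,u)\,\nu^-(d\theta')\le B\quad\text{implies}\quad\mathbb Eg\le2\,\mathbb EB.\tag{11}$$

Take $g=|F(\tilde x_i+u)-F(\tilde x_i)|^2\mathbf 1_G=\psi(u)^\top\Xi(\tilde x_i)\psi(u)\,\mathbf 1_G$, and put $\Delta=\mathbb E[\Xi\mid\tilde D^-]-\mathbb E\Xi$. On $G$ we have $|\psi(u)|^2\le k\varrho^{2k}$. Thus (11) applies with
$$B=\varepsilon+k\varrho^{2k}\|\Delta(\tilde x_i)\|_{\rm HS}.$$

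The polynomial $\Delta$ has degree at most $2k$ and is independent of $\tilde x_i$. With $q=\log L$, fact (F2) gives
$$\int\|\Delta\|_{\rm HS}\,d\mu\le L^{1/q}\|\Delta\|_{L^q(\gamma)}\le e(\log L)^k\|\Delta\|_2.$$
Finally, $\mathbb E\|\Delta\|_2\le\sigma$ by Jensen's inequality. ∎

### D.3 Proof of Lemma C.3

Choose $\alpha\le1/6$ so that
$$3\alpha+\sqrt{\kappa(\alpha+h(3\alpha))/2}\le\delta,$$
and then $\tau$ so that $\kappa\,\omega(\tau)e^{1/\alpha}\le1$.

Let $N_0$ be the number of pool points in the set (1). Hypothesis 1 gives $I(\theta;X)\le n(\log2+\alpha)\le n$. Apply (F4), comparing the law of $(\theta,X)$ with the product of its marginals. This gives
$$\mathbb EN_0/\alpha\le I(\theta;X)+N\omega(\tau)e^{1/\alpha}\le2n.$$

An answer can be wrong only if its query lies in the set (1) or is an exception in hypothesis 2. The queries are distinct pool points, so the expected number of wrong answers is at most $3\alpha n$.

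Given $(X,\theta)$, the positions of the wrong answers determine $Y$. Subadditivity and concavity of entropy give $H(Y\mid X,\theta)\le nh(3\alpha)$. Hence
$$I(\theta;X)=I(\theta;X,Y)-H(Y\mid X)+H(Y\mid X,\theta)\le n(\alpha+h(3\alpha)).$$

Apply Marton's inequality (F3) conditionally on $\theta$. It yields a pool $X^*$ whose conditional law is $\gamma^{\otimes N}$, so that $X^*$ is independent of $\theta$. Moreover,
$$\mathbb E\,\#\{i:X_i\ne X_i^*\}\le\sqrt{N\,I(\theta;X)/2}\le n\sqrt{\kappa(\alpha+h(3\alpha))/2}.$$
Adding the wrong answers gives a total of at most $\delta n$. ∎
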